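# The Minimax Rate of Specification Testing in Binary Games with Generated Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how rough a generated regressor can be when one tests the linearity of a player's payoff in a two-player binary game. Private information is independent across players and a single equilibrium is played. The opponent's choice probability and the density of the $p$ covariates are $s$-Hölder, the density is bounded away from zero, and the best response is sufficiently smooth. Under a support condition, the smallest detectable integrated moment distance from the null is $n^{-\gamma+o(1)}$, with $\gamma=\min\{1/2,\,5s/(4s+p)\}$. Root-$n$ detection is possible if and only if $s\ge p/6$. The bootstrap test of Lapenta (2022) assumes $s>p/2$, and without the independence of the players' actions every test needs $s\geq p/4$.

**Keywords**: Hypothesis Testing, Generated Regressors, Incomplete Information Games, Minimax Lower Bound, Bias Correction.

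**JEL Classification**: C12, C14, C57

## 1 Introduction

A specification test built on an estimated regressor inherits the error of that estimate. The usual remedy is to assume that the first step converges faster than $n^{-1/4}$. Lapenta (2022) develops a bootstrap test for index models under such a condition: with $p$ first-step covariates, the first-step regression must have more than $p/2$ derivatives. We ask how far this requirement can be lowered in one of the applications of that paper, binary games with incomplete information.

Let $Y,D\in\{0,1\}$ be the actions of two players and let $Z\in[0,1]^p$ be the public covariates. The first player receives $Y[g(X,D)-u_1]$, where $X$ collects the first $p_X$ coordinates of $Z$ and $1\le p_X<p$. The payoff of the second player is unrestricted and may depend on all of $Z$. The private shocks $u_1,u_2$ and the covariates are mutually independent, and one Bayesian-Nash equilibrium is played at each value of $Z$. With $H(Z)=\mathbb E\{D|Z\}$, the game implies

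$$
\mathbb E\{Y|Z\}=m(X,H(Z))\qquad\text{and}\qquad Y\perp D\mid Z \tag{1}
$$

for a best-response function $m$. A linear payoff leads to the hypothesis

$$
\mathcal H_0:\ \mathbb E\{Y|Z\}=G\big(q(\beta,X,H(Z))\big)\quad\text{for some }\beta\text{ and }G. \tag{2}
$$

Here $q$ is a linear index, $G$ is the unknown distribution function of $u_1$, and $H(Z)$ is the generated regressor.

We assume that $H$ and the density of $Z$ are $s$-Hölder, that this density and $G'$ are bounded away from zero, and that $m$ and $G$ are sufficiently smooth. Departures from (2) are measured by integrated moments over a fixed rectangle in the support of $(X,H(Z))$. Under these conditions the minimax separation rate is $n^{-\gamma+o(1)}$, where

$$
\boxed{\ \gamma=\min\Big\{\frac12,\ \frac{5s}{4s+p}\Big\}.\ } \tag{3}
$$

Our first contribution is a test that attains the rate $n^{-\gamma}$. It uses the second restriction in (1), which Lapenta's test leaves aside. Under the null, the two actions are conditionally independent signals of the same index, so a single market is informative about the *square* of the first-step error. The test has root-$n$ power down to $s=p/6$, where the optimal rate for estimating $H$ by regression is only $n^{-1/8}$.

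Our second and main contribution is the lower bound. When $s<p/6$, no test detects an omitted quadratic term in the payoff of size $n^{-\gamma-\kappa}$, for any $\kappa>0$. The proof hides the omitted term in the third cumulant of a random first step. Pairs of nearby markets would normally reveal that cumulant. We spread it over many scales, in such a way that the contributions visible to pairs cancel in a telescoping sum.

**Related literature.** Two-step estimation of these games is studied by Bajari et al. (2010), Aradillas-López (2012), and Lewbel and Tang (2015). For generated regressors in general, see Hahn and Ridder (2013), Mammen, Rothe and Schienle (2016), and Escanciano and Pérez-Izquierdo (2023). These papers give sufficient conditions for first-order asymptotics.

The benchmark for higher-order methods is the threshold $s=p/4$, with exponent $4s/(4s+p)$ below it. See Bickel and Ritov (1988), Birgé and Massart (1995), Kerkyacharian and Picard (1996), and Robins et al. (2008, 2009). Our one-market residual is a second-order orthogonal moment, as in Waterman and Lindsay (1996), Mackey, Syrgkanis and Zadik (2018), and Bonhomme, Jochmans and Weidner (2024). Plugging a first step into such a moment calls for the rate $o(n^{-1/6})$, which again means $s>p/4$. Corrections based on several observations are studied by Bonhomme et al. (2026) and Escanciano and Terschuur (2026). We are not aware of earlier work that obtains (3), or root-$n$ inference in this game for $s<p/4$.

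Several of our ingredients are borrowed. De Paula and Tang (2012) use the covariance of actions to detect variation in the equilibrium played. Hausman et al. (1991) use a second measurement to recover moments of a latent regressor. Unbiased estimation of Taylor polynomials is classical (Nemirovski, 2000). Aronow and Lopatto (2026) combine cells of volume $1/n$ with much closer pairs in variance estimation. Their lower bounds use partitions of unity and, like those of Shen et al. (2020), the connected components of the design. We use these devices too.

**Organization of the paper.** Section 2 constructs the test and gives its size and power. Section 3 states the lower bounds. Section 4 draws the consequences for testing and for estimating payoffs. The proofs are in Appendices A and B, and Appendix C contains an auxiliary lemma.

## 2 The Test

For $t>0$, let $\|g\|_t$ be the Hölder norm of $g$. It is the largest among the sup norms of the derivatives of order less than $t$ and the Hölder constants, with exponent $t-\lceil t\rceil+1$, of those of order $\lceil t\rceil-1$. Distances between points are in the maximum norm.

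We normalize the first coefficient of the index to one:

$$
q(\beta,x,h)=x_1+\beta^T(x_2,\dots,x_{p_X},h)^T .
$$

The last coordinate of $\beta$ is denoted by $\beta_H$. The parameter lies in a compact set $B\subset\mathbb R^{p_X}$ whose interior contains $\beta^\circ=(0,\dots,0,1)$. Let $\mathcal W$ be a compact interval containing $q(\beta,x,h)$ for all $\beta\in B$, $x\in[0,1]^{p_X}$ and $h\in[-1,2]$. For an integer $r$ and a constant $M\geq1$, put

$$
\mathcal G=\{G:\mathcal W\to[0,1]\ :\ \|G\|_r\le M,\ G'\ge 1/M\}.
$$

As in Bierens (1982), we turn (2) into a continuum of unconditional moments. Fix a nondegenerate compact interval $I\subset(0,1)$, and let $\mathcal R=[0,1]^{p_X}\times I$ and $k=p_X+2$. Let $\Phi$ be the set of functions on $\mathbb R^{p_X+1}$ that are supported in $\mathcal R$ and satisfy $\|\varphi\|_k\le1$. For a law $P$ of $O=(Y,D,Z)$, define

$$
R_P(\beta,G,\varphi)=\mathbb E\big\{[Y-G(q(\beta,X,H(Z)))]\,\varphi(X,H(Z))\big\},
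$$

$$
N_P(\beta,G)=\sup_{\varphi\in\Phi}|R_P(\beta,G,\varphi)|,\qquad \operatorname{dist}(P)=\inf_{\beta\in B,\,G\in\mathcal G}N_P(\beta,G).
$$

### 2.1 The Test Statistic

Let

$$
\sigma=\min\{s/p,1/6\},\qquad \rho_n=n^{-\gamma},\qquad K=n^{(2-2\sigma)/(1+4\sigma)} .
$$

Then $n\le K\le n^2$ and

$$
\rho_n=\sqrt K/n=n^{-\sigma}K^{-2\sigma}. \tag{4}
$$

Put $\tau=\min\{\sigma,1/p\}/3$ and $J=\lceil 1/(2\tau)\rceil$.

Take three nested dyadic partitions of $[0,1]^p$, whose numbers of cubes are of order $n^{1/2}$, $n$ and $K$. We call their cubes *coarse*, *middle* and *fine*. Let $\Pi_n$ and $\Pi_K$ be the orthogonal projections, for Lebesgue measure, on the piecewise polynomials of degree less than $p\sigma$ on the middle and fine partitions. Their kernels are bounded by $Cn$ and $CK$, and they vanish unless both arguments lie in the same cube.

We split the sample into $J+3$ folds, labelled $0,1,\dots,J,\mathcal I,\mathcal I'$. Their sizes are independent Poisson variables with mean $n'=n/(2J+6)$. If the sizes add up to more than $n$, the test does not reject.

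**First step: a pilot.** On each coarse cube, use fold $0$ to compute the histogram density estimate $\widehat f$, truncated to $[1/M,M]$, and the average $\widehat H$ of $D$. Set $\widehat H=1/2$ on an empty cube. Let $\widehat x$ consist of the first $p_X$ coordinates of the center of the cube. Define

$$
\widehat\theta=(\widehat f,\widehat H\widehat f),\qquad \omega_\varphi=\varphi(\widehat x,\widehat H)/\widehat f .
$$

**Second step: corrected residuals.** Fix $(\beta,G)$ and a trial value $h$ of $H(Z)$. Let $w=q(\beta,X,h)$ and $G_j=G^{(j)}(w)/j!$. Define

$$
A(O,h)=\beta_H(D-h),\qquad Q(O,h)=A(O,h)\,\frac{Y-G(w)}{G_1},
$$

$$
\varepsilon(O,h)=Y-G(w)-G_1A(O,h)-G_2Q(O,h).
$$

Write $e=\beta_H(H(Z)-h)$ for the error in the index and $\Delta=\mathbb E\{Y|Z\}-G(w+e)$ for the specification error. Let

$$
v=e\,\frac{G(w+e)-G(w)}{G_1},\qquad \varepsilon_0=G(w+e)-G(w)-G_1e-G_2v .
$$

Since $Y\perp D\mid Z$,

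$$
\mathbb E\{A|Z\}=e,\qquad \mathbb E\{Q|Z\}=v+\frac{e\Delta}{G_1},\qquad \mathbb E\{\varepsilon|Z\}=\varepsilon_0+\Delta-\frac{G_2}{G_1}e\Delta . \tag{5}
$$

Now $v=e^2+(G_2/G_1)e^3+(G_3/G_1)e^4+O(|e|^5)$. It follows that

$$
\varepsilon_0=c_3\,ev+c_4\,v^2+O(|e|^5),\qquad c_3=G_3-\frac{G_2^2}{G_1},\quad c_4=G_4-\frac{G_2(G_3+c_3)}{G_1}. \tag{6}
$$

We estimate the two leading terms of (6) with the help of a nearby market $O'$:

$$
\Lambda(O,O',h,h')=\varepsilon(O,h)-Q(O,h)\big[c_3A(O',h')+c_4Q(O',h')\big].
$$

The coefficients $c_3,c_4$ are evaluated at $q(\beta,X,h)$.

**Third step: recentering.** Let $f$ be the density of $Z$, and put $\theta=(f,Hf)$ and $\bar\theta=\Pi_n\theta$. We would like to evaluate $\Lambda$ at $\bar H=\bar\theta_2/\bar\theta_1$, which is within $O(n^{-\sigma})$ of $H$. A middle cube holds too few observations to estimate $\bar\theta$ accurately. However, each fold $l=1,\dots,J$ gives the unbiased estimate

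$$
\widetilde\theta_l(z)=\frac1{n'}\sum_{i\in\text{fold }l}\Pi_n(z,Z_i)\,(1,D_i).
$$

For $\vartheta,\vartheta'\in\mathbb R^2$, let $\Lambda_{ii'}(\vartheta,\vartheta')=\Lambda(O_i,O_{i'},\vartheta_2/\vartheta_1,\vartheta_2'/\vartheta_1')$. Put $\mathbf v_l=\big((\widetilde\theta_l-\widehat\theta)(Z_i),(\widetilde\theta_l-\widehat\theta)(Z_{i'})\big)\in\mathbb R^4$. Regarding the $j$th derivative as a $j$-linear form, define

$$
\widehat\Lambda_{ii'}=\sum_{j=0}^J\frac1{j!}\nabla^j\Lambda_{ii'}\big(\widehat\theta(Z_i),\widehat\theta(Z_{i'})\big)[\mathbf v_1,\dots,\mathbf v_j].
$$

The estimated moments and the statistic are

$$
\widehat R(\beta,G,\varphi)=\frac1{n'^2}\sum_{i\in\mathcal I}\sum_{i'\in\mathcal I'}\omega_\varphi(Z_i)\,\Pi_K(Z_i,Z_{i'})\,\widehat\Lambda_{ii'},
$$

$$
\widehat N(\beta,G)=\sup_{\varphi\in\Phi}|\widehat R(\beta,G,\varphi)|,\qquad S_n=\inf_{\beta\in B,\,G\in\mathcal G}\widehat N(\beta,G).
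$$

### 2.2 Assumptions and Behavior of the Statistic

**Assumption 1.** (i) $O_1,\dots,O_n$ are iid, with $Y,D\in\{0,1\}$ and $Z\in[0,1]^p$. (ii) $\mathbb E\{Y|Z\}=m(X,H(Z))$. (iii) $Y\perp D\mid Z$.

**Assumption 2.** (i) $\|H\|_s\le M$, $\|f\|_s\le M$ and $f\ge1/M$ on $[0,1]^p$, where $s>0$. (ii) $\|m\|_r\le M$ on $[0,1]^{p_X+1}$.

**Assumption 3.** The support of $(X,H(Z))$ contains $\mathcal R$.

Assumption 1 records (1). Assumption 2(i) gives $H$ and $f$ the same smoothness, as in Lapenta (2022), where $s$ is called $r_H$. Assumption 3 is a relevance condition: the covariates excluded from $X$ must move the opponent's choice probability across $I$.

Let $\mathcal P$ be the set of laws that satisfy Assumptions 1–3. Let $\mathcal P_0$ be the subset on which (2) holds with $\beta\in B$ and $G\in\mathcal G$.

**Proposition 2.1.** *There is an integer $\bar r$, depending only on $(s,p)$, such that the following holds for $r\ge\bar r$. For every $\alpha\in(0,1)$ there is a constant $C_\alpha$, depending only on $\alpha$ and $(s,p,r,M,B,I)$, with*

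$$
\limsup_{n\to\infty}\ \sup_{P\in\mathcal P_0}P(S_n>C_\alpha\rho_n)\le\alpha,
$$

$$
\liminf_{n\to\infty}\ \inf_{P\in\mathcal P:\ \operatorname{dist}(P)\ge5C_\alpha\rho_n}P(S_n>C_\alpha\rho_n)\ge1-\alpha .
$$

The proof is in Appendix A. The two expressions in (4) are the standard deviation and the null bias of $\widehat R$. The leading bias is the product of two fine-scale approximation errors. One is the error for $e$, of order $K^{-\sigma}$. The other is the error for $v\approx e^2$, which is smaller by the factor $n^{-\sigma}$ because of the recentering.

## 3 The Lower Bound

We use a simple family of games. Choose $0<h_-<\min I$ and $\max I<h_+<1$, and put

$$
H^\circ(z)=h_-+(h_+-h_-)z_p,\qquad G^\circ(w)=\tfrac12\exp(w-\max\mathcal W).
$$

Fix a positive $C^\infty$ function $\ell$ on $[0,1]^{p_X}$. For small $\delta\ge0$, let $P_{H,\delta}$ be the law under which $Z$ is uniform, $Y\perp D\mid Z$, and

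$$
\mathbb E\{D|Z\}=H(Z),\qquad \mathbb E\{Y|Z\}=m_\delta(X,H(Z)),\qquad m_\delta(x,h)=G^\circ\big(x_1+h+\delta\ell(x)\big).
$$

This law is generated by a game. The first player has $g(x,d)=x_1+d+\delta\ell(x)$ and a shock whose distribution function equals $G^\circ$ on $\mathcal W$. The second player has payoff $D[H(Z)+Y-m_\delta(X,H(Z))-u_2]$, with $u_2$ uniform on $[0,1]$. The equilibrium is unique, since the composed best response has Lipschitz constant at most $1/2$.

**Proposition 3.1.** *Let $s<p/6$, $\kappa>0$ and $\delta=n^{-\gamma-\kappa}$. There are finitely supported priors $\varpi_0,\varpi_1$ on $H$ such that, uniformly on their supports,*

$$
\|H-H^\circ\|_s=o(1),\qquad \sup_z|H(z)-H^\circ(z)|=O(n^{-\sigma}), \tag{7}
$$

*and such that the total variation distance between $\int P_{H,0}^{\otimes n}\,d\varpi_0(H)$ and $\int P_{H,\delta}^{\otimes n}\,d\varpi_1(H)$ tends to zero.*

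The departure $\ell$ is fixed and smooth, and the link and the design are known. The difficulty therefore comes from the generated regressor alone. To state the minimax consequence, let

$$
\operatorname{Err}_n(\rho)=\inf_\psi\Big\{\sup_{P\in\mathcal P_0}\mathbb E_P\psi+\sup_{P\in\mathcal P:\ \operatorname{dist}(P)\ge\rho}\mathbb E_P(1-\psi)\Big\},
$$

where the infimum is over all tests, possibly randomized. Put $\bar M=4\exp(\max\mathcal W-\min\mathcal W)$.

**Proposition 3.2.** *Let $r\ge\bar r$ and $M\ge\bar M$.*

*(i) If $s<p/6$, then $\operatorname{Err}_n(n^{-\gamma-\kappa})\to1$ for every $\kappa>0$.*

*(ii) For every $s$, $\operatorname{Err}_n(\rho)\to1$ whenever $\rho=o(n^{-1/2})$.*

*(iii) If Assumption 1(iii) is removed from the definition of $\mathcal P$ and $s<p/4$, then $\operatorname{Err}_n(\rho)\to1$ whenever $\rho=o(n^{-4s/(4s+p)})$.*

Both propositions are proved in Appendix B. Parts (i) and (ii), together with Proposition 2.1, establish (3). Part (iii) is the familiar bound for quadratic functionals, adapted to this model. We include it to show that the gain over $p/4$ is due to the independence of the actions.

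## 4 Main Applications

**Testing with a rough first step.** Under Assumptions 1–3, with $r\ge\bar r$ and $M\ge\bar M$, departures of order $n^{-1/2}$ can be detected uniformly if and only if $s\ge p/6$. The table compares the requirements.

| Setting | First-step smoothness | Derivatives when $p=12$ |
|---|---|---|
| Lapenta (2022), Assumption 2(iii) | $s\ge\lceil (p+1)/2\rceil$ is assumed | 7 |
| Any test, without Assumption 1(iii) | $s\ge p/4$ is necessary | 3 |
| Any test, under Assumptions 1–3 | $s\ge p/6$ is necessary and sufficient | 2 |

**Estimation of payoffs.** On $\mathcal P_0$ the true parameter $\beta_0$ is identified, because $\nabla m$ is a positive multiple of $(1,\beta_0)$ on $\mathcal R$. Let $(\widehat\beta,\widehat G)$ satisfy $\widehat N(\widehat\beta,\widehat G)\le S_n+\rho_n$.

**Proposition 4.1.** *Let $r\ge\bar r$, $M\ge\bar M$ and $\kappa>0$.*

*(i) If $r$ is large enough, depending on $(s,p,\kappa)$, then $\widehat\beta-\beta_0=O_P(n^{-\gamma+\kappa})$ uniformly on $\mathcal P_0$.*

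*(ii) Let $P\in\mathcal P_0$. Suppose that, on some cube in $\mathcal R$, the vector $(X,H(Z))$ has a density that is bounded away from zero and has finite norm $\|\cdot\|_k$. Then $\widehat\beta-\beta_0=O_P(n^{-\gamma})$.*

*(iii) If $s<p/6$, no estimator of $\beta_0$ has error $O_P(n^{-\gamma-\kappa})$ uniformly on $\mathcal P_0$.*

**Scope of the results.** The test is a benchmark for what is attainable. It uses $s$ and the constants of the model, and its critical value is conservative, whereas a bootstrap test aims at an exact asymptotic level. For $s<p/6$ the bounds determine the exponent, but they leave open a factor $n^{o(1)}$. Our model does not impose Lapenta's smoothness conditions on the law of the generated index, and we do not claim that the least favorable games satisfy them. Restrictions on the opponent's payoff could also change the rate.

## Appendix

The constants $c,C$ depend only on $(s,p,r,M,B,I)$, and in Appendix B also on the fixed ingredients of the construction. All statements are for $n$ large enough. We write

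$$
\Delta(x,h)=m(x,h)-G(q(\beta,x,h)),\qquad \|\Delta\|_{\mathcal R}=\sup_{\mathcal R}|\Delta| .
$$

Thus $\|\Delta\|_r\le C$ and $R_P(\beta,G,\varphi)=\mathbb E(\Delta\varphi)(X,H(Z))$. Let $k'=k+1/(3\tau)$ and $\eta=k'/(r+k')$. We choose $\bar r$ so that $r\ge\bar r$ implies

$$
r\ge J+2p+8\qquad\text{and}\qquad\eta<\tau .
$$

## A Asymptotic Analysis

Hölder balls are nested up to constants, so in this appendix we may assume $s=p\sigma$. The fold sizes add up to more than $n$ with probability at most $\exp(-cn)$. We may therefore treat the folds as independent Poisson processes with intensity $n'P$.

### A.1 Proof of Proposition 2.1

Write $N=N_P(\beta,G)$. By Lemma A.1 below and Lemma C.1(ii), on the event $\mathcal A_n$,

$$
|\widehat N(\beta,G)-N|\le\rho_n\Xi_n+Cn^{-\tau}N^{1-\eta}.
$$

Since $\rho_n\ge n^{-1/2}$, we have $N^{1-\eta}\le n^{\eta/2}\max\{N,\rho_n\}$. Also $n^{\eta/2-\tau}\to0$. Hence, on $\mathcal A_n$ and for all $(\beta,G)$,

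$$
|\widehat N(\beta,G)-N_P(\beta,G)|\le\tfrac12N_P(\beta,G)+\rho_n(\Xi_n+1). \tag{8}
$$

By Markov's inequality, we can choose $C_\alpha$ so that $P(\Xi_n+1>C_\alpha)\le\alpha$ for all $P\in\mathcal P$. On $\mathcal A_n\cap\{\Xi_n+1\le C_\alpha\}$, inequality (8) gives

$$
\tfrac12\operatorname{dist}(P)-C_\alpha\rho_n\le S_n\le\tfrac32\operatorname{dist}(P)+C_\alpha\rho_n .
$$

Both claims follow, because $\operatorname{dist}(P)=0$ on $\mathcal P_0$. *[Q.E.D.]*

**Lemma A.1.** *Let $r\ge\bar r$. There are events $\mathcal A_n$ with $\inf_{P\in\mathcal P}P(\mathcal A_n)\to1$, and variables $\Xi_n\ge0$ with $\sup_{P\in\mathcal P}\mathbb E\,\Xi_n\le C$, such that on $\mathcal A_n$ and for all $(\beta,G,\varphi)$,*

$$
|\widehat R(\beta,G,\varphi)-R_P(\beta,G,\varphi)|\le\rho_n\Xi_n+Cn^{-\tau}\|\Delta\|_{\mathcal R}.
$$

*Proof.* Let $\mathcal A_n$ be the event that $|\widehat f-f|+|\widehat H-H|+|\widehat x-x|\le n^{-\tau}$ everywhere. On a coarse cube, $f$, $H$ and $x$ oscillate by $O(n^{-3\tau/2})$. By Bernstein's inequality and a union bound, the sampling errors are all $O(n^{-1/4}\log n)$ with probability tending to one. Since $\tau\le1/18$, we get $P(\mathcal A_n)\to1$ uniformly. We condition on fold $0$ and write $\mathbb E_0$ for the conditional expectation. Steps 1–3 take place on $\mathcal A_n$.

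*Step 1: recentering.* The values of $\widehat\theta$ and $\bar\theta$ lie in the convex set

$$
\{\vartheta:\ 1/(2M)\le\vartheta_1\le2M,\ -\vartheta_1\le\vartheta_2\le2\vartheta_1\},
$$

and they differ by $O(n^{-\tau})$. Given the folds $0,\mathcal I,\mathcal I'$, the vectors $\mathbf v_l$ are independent, with mean $((\bar\theta-\widehat\theta)(Z_i),(\bar\theta-\widehat\theta)(Z_{i'}))$. By multilinearity, the conditional mean of $\widehat\Lambda_{ii'}$ is the Taylor polynomial of $\Lambda_{ii'}$ of degree $J$, evaluated at $(\bar\theta(Z_i),\bar\theta(Z_{i'}))$. The Taylor remainder is $O(n^{-\tau(J+1)})=O(n^{-1/2})$.

From now on, evaluate the quantities in (5) and (6) at $h=\bar H(z)$. Denote the last two conditional means in (5) by $\bar Q$ and $\bar\varepsilon$. Since $\iint|\Pi_K|\le C$,

$$
\mathbb E_0\widehat R=\int\omega_\varphi f\,\big[\bar\varepsilon\,\Pi_Kf-c_3\bar Q\,\Pi_K(ef)-c_4\bar Q\,\Pi_K(\bar Qf)\big]+O(n^{-1/2}). \tag{9}
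$$

*Step 2: the terms that contain $\Delta$.* On a fine cube where $\omega_\varphi\ne0$, the point $(x,H(z))$ stays within $n^{-\tau}$ of $\mathcal R$. There, Lemma C.1(i) gives $|\Delta|\le C(\|\Delta\|_{\mathcal R}+n^{-1/2})$. Moreover

$$
\omega_\varphi f=\varphi(x,H)+O(n^{-\tau}),\qquad \Pi_Kf=f+O(n^{-\tau}),\qquad e=O(n^{-\tau}).
$$

By (5), every term of (9) that contains $\Delta$ also contains a factor $e$, except for $\int\omega_\varphi f\Delta\,\Pi_Kf$. Therefore

$$
\mathbb E_0\widehat R=R_P+\bar R_0+O\big(n^{-\tau}\|\Delta\|_{\mathcal R}+n^{-1/2}\big),
$$

where $\bar R_0$ is the integral in (9) with $(\varepsilon_0,v)$ in place of $(\bar\varepsilon,\bar Q)$.

*Step 3: the remaining bias.* Write $\Pi^\perp g=g-\Pi_Kg$. Since $\omega_\varphi$ is constant on fine cubes and $\Pi_K$ is an orthogonal projection,

$$
\begin{aligned}
\bar R_0={}&\int\omega_\varphi f^2(\varepsilon_0-c_3ev-c_4v^2)-\int\omega_\varphi f\varepsilon_0\,\Pi^\perp f\\
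&+\int\omega_\varphi\,\Pi^\perp(c_3vf)\,\Pi^\perp(ef)+\int\omega_\varphi\, c_4vf\,\Pi^\perp(vf).
\end{aligned} \tag{10}
$$

Fix a middle cube $\mathcal C$. Let $\|g\|_{\mathcal C}$ be the norm $\|\cdot\|_s$ of $g$ after $\mathcal C$ is rescaled to the unit cube. This norm is submultiplicative up to a constant. Taylor's theorem on the fine cubes gives

$$
\sup_{\mathcal C}|\Pi^\perp g|\le C(n/K)^\sigma\|g\|_{\mathcal C}.
$$

Let $\theta^*$ be a Taylor polynomial of $\theta$ on $\mathcal C$, of degree $\lceil s\rceil-1$. Then $\|\theta-\theta^*\|_{\mathcal C}\le Cn^{-\sigma}$. The function $\bar\theta-\theta^*=\Pi_n(\theta-\theta^*)$ is a polynomial bounded by $Cn^{-\sigma}$, so $\|\theta-\bar\theta\|_{\mathcal C}\le Cn^{-\sigma}$ as well. Next,

$$
H-\bar H=\frac{(\theta_2-\bar\theta_2)-H(\theta_1-\bar\theta_1)}{\bar\theta_1},\qquad v=\frac{e^2}{G_1}\int_0^1G'(w+te)\,dt .
$$

Hence $\|e\|_{\mathcal C}\le Cn^{-\sigma}$ and $\|v\|_{\mathcal C}\le Cn^{-2\sigma}$. Also $\|c_3\|_{\mathcal C}+\|f\|_{\mathcal C}\le C$. Together with $\|f\|_s\le M$, these bounds yield

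$$
|\Pi^\perp f|+|\Pi^\perp(ef)|\le CK^{-\sigma},\qquad |\Pi^\perp(c_3vf)|+|\Pi^\perp(vf)|\le Cn^{-\sigma}K^{-\sigma}.
$$

By (6), the four integrals in (10) are bounded by constants times

$$
n^{-5\sigma},\qquad n^{-3\sigma}K^{-\sigma},\qquad n^{-\sigma}K^{-2\sigma},\qquad n^{-3\sigma}K^{-\sigma}.
$$

Since $K\le n^2$, the third bound is the largest. So $|\bar R_0|\le C\rho_n$ by (4).

*Step 4: the stochastic term.* The pairs that contribute to $\widehat R$ lie in a common coarse cube, so they share the value of $(\widehat f,\widehat H)$. Expand $\widehat\Lambda_{ii'}/\widehat f$ into a bounded number of terms. Each is the product of a monomial in $(Y_i,D_i,Y_{i'},D_{i'})$, at most one coordinate of each $\mathbf v_l$, and a coefficient $\Psi_{\beta,G}(X_i,X_{i'},\widehat f,\widehat H)$. The coefficient is defined on a fixed box in $\mathbb R^{2p_X+2}$ and involves at most $J+4$ derivatives of $G$. Thus $\|\Psi_{\beta,G}\|_{2p_X+3}\le C$.

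Extend $\Psi_{\beta,G}$ and $\varphi$ to periodic functions on larger boxes, with norms of the same order. In both cases the smoothness exceeds the dimension. Their Fourier coefficients are therefore dominated by summable sequences that do not depend on $(\beta,G,\varphi)$. It follows that

$$
\mathbb E_0\sup_{\beta,G,\varphi}|\widehat R-\mathbb E_0\widehat R|\le C\sup_T\sqrt{\operatorname{Var}_0T},
$$

where $T$ ranges over the statistics obtained by keeping one term and replacing $\Psi_{\beta,G}$ and $\varphi$ by complex exponentials.

Each such $T$ is a sum of contributions $T_{\mathcal C}$ from the middle cubes. These are independent by the Poisson property. Let $n_{l,\mathcal C}$ count the points of fold $l$ in $\mathcal C$. Let $p_{\mathcal C}$ count the pairs in $\mathcal I\times\mathcal I'$ that share a fine cube within $\mathcal C$. Then

$$
|T_{\mathcal C}|\le CKn^{-2}\,p_{\mathcal C}\prod_{l=1}^J(1+n_{l,\mathcal C}).
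$$

The factors are independent and $\mathbb E\, n_{l,\mathcal C}^2\le C$. The count $p_{\mathcal C}$ is a sum of $O(K/n)$ independent variables whose first two moments are $O(n^2/K^2)$. Since $n\le K$, this gives $\mathbb E\,p_{\mathcal C}^2\le Cn/K$. Hence

$$
\operatorname{Var}_0T\le Cn\cdot K^2n^{-4}\cdot n/K=C\rho_n^2 .
$$

The lemma follows with $\Xi_n=C+\rho_n^{-1}\sup|\widehat R-\mathbb E_0\widehat R|$. $\square$

## B Lower Bound Analysis

### B.1 Proof of Proposition 3.1

*Step 1: scales.* Here $\sigma=s/p<1/6$, so $K$ is a power of $n$ with exponent larger than one. Choose $\kappa'\in(0,\kappa]$ with $n^{1+\kappa'}<K$, and an integer $L$ with $2L-1\ge1/\kappa'$. Define $a<b$ and $\lambda>1$ by

$$
a^p=1/K,\qquad b^p=n^{-1-\kappa'},\qquad \lambda^{2L-1}=b/a .
$$

Put $a_l=a\lambda^{l-1}$ and $b_l=b\lambda^{1-l}$, so that

$$
a=a_1<\dots<a_L<a_{L+1}=b_L<\dots<b_1=b .
$$

Since $(b/a)^p\le n$, we have $\lambda^p\le n^{\kappa'}$. With (4), this gives

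$$
n^2a^p=\rho_n^{-2},\qquad n^3(a_{l+1}b_l)^p=n^3(ab\lambda)^p\le\rho_n^{-2}. \tag{11}
$$

Also $(a^2b)^s=\rho_nn^{-\kappa'\sigma}$. Hence $\delta=\iota_n^3(a^2b)^s$ for a sequence $\iota_n\to0$.

*Step 2: a third moment that pairs cannot see.* Take a $C^\infty$ function $\chi$, supported in $(-1,1)^p$, with $\sum_{j\in\mathbb Z^p}\chi^2(\cdot-j)=1$. For $0<t\le1$ and independent symmetric signs $\varsigma_j$, let

$$
\xi_t(z)=\sum_j\varsigma_j\,\chi(z/t-j).
$$

This field is bounded and symmetric, and $\|\xi_t\|_s\le Ct^{-s}$. Its covariance $\Gamma_t$ satisfies $\Gamma_t(z,z)=1$, and $\Gamma_t(z,z')=0$ when $|z-z'|\ge2t$. The covariance of a product of independent such fields is the product of their covariances.

For covariance kernels $\mathsf u,\mathsf v$ with unit diagonal, write $\mathsf u_{ij}=\mathsf u(z_i,z_j)$ and define

$$
T[\mathsf u,\mathsf v](z_1,z_2,z_3)=\mathsf u_{12}\mathsf v_{13}\mathsf v_{23}+\mathsf u_{13}\mathsf v_{12}\mathsf v_{23}+\mathsf u_{23}\mathsf v_{12}\mathsf v_{13}.
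$$

This function is symmetric, and

$$
T[\mathsf u,\mathsf v](z,z,z')=(\mathsf v^2+2\mathsf u\mathsf v)(z,z'). \tag{12}
$$

Let $\mathsf a_l=\Gamma_{a_l}$ and $\mathsf b_l=\Gamma_{b_l}$ for $l\geq1$, and let $\mathsf b_0\equiv1$. Set

$$
\mathcal K=\sum_{l=1}^LT[\mathsf a_l\mathsf b_{l-1},\mathsf b_l]-\sum_{l=1}^{L-1}T[\mathsf a_{l+1}\mathsf b_{l+1},\mathsf b_l]-\frac13T[\mathsf b_L,\mathsf b_L]. \tag{13}
$$

Apply (12) to each term. The squares $\mathsf b_l^2$ cancel and the other products telescope, which leaves

$$
\mathcal K(z,z,z')=2(\mathsf a_1\mathsf b_1)(z,z').
$$

Call a pair of points *close* if their distance is less than $2a$. Call a triple *close* if, for some ordering and some $l\le L$, we have $|z_1-z_2|<2a_{l+1}$ and $|z_1-z_3|<2b_l$. In every term of (13) with $\mathsf v=\mathsf b_l$, the kernel $\mathsf u$ vanishes at distances of $2a_{l+1}$ or more. So $\mathcal K$ is bounded and satisfies

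$$
\begin{gathered}
\mathcal K(z,z,z)=2,\qquad \mathcal K(z,z,z')=0\ \text{ unless }\{z,z'\}\text{ is close},\\
\mathcal K(z_1,z_2,z_3)=0\ \text{ unless }\{z_1,z_2,z_3\}\text{ is close}.
\end{gathered} \tag{14}
$$

We now realize $\delta\mathcal K$ as a third moment. Let $U,V,V'$ be independent symmetric fields with covariances $\mathsf u,\mathsf v,\mathsf v$. The field

$$
\mu_1U(V+V')+\mu_2VV'
$$

is centered. In its third moment, the terms with one or three factors $U$ vanish by the symmetry of $U$. The term with no factor $U$ vanishes by the symmetry of $V$. The remaining terms add up to $2\mu_1^2\mu_2\,T[\mathsf u,\mathsf v]$.

Consider a term of (13) with $\mathsf v=\mathsf b_l$ and coefficient $c_*\in\{1,-1,-1/3\}$. Let $V,V'$ be copies of $\xi_{b_l}$. Let $U$ be the product of independent fields $\xi_t$ that has covariance $\mathsf u$; all its scales lie in $[a_l,b]$. Choose

$$
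\mu_1=\iota_n\,a^s\lambda^{(l-1)s/2}\le\iota_n\,a_l^s,\qquad \mu_2=\tfrac12c_*\,\iota_n\,b_l^s .
$$

Then $2\mu_1^2\mu_2=c_*\delta$. Adding independent fields, one for each term of (13), we obtain a centered field $\zeta$ with

$$
\mathbb E\,\zeta(z_1)\zeta(z_2)\zeta(z_3)=\delta\,\mathcal K(z_1,z_2,z_3),\qquad \|\zeta\|_s\le C\iota_n,\qquad |\zeta|\le Cb^s .
$$

*Step 3: changing one cumulant at a time.* Fix an integer $j_0\ge1/\sigma$. The map that sends $y\in\mathbb R^{j_0}$ to its power sums $(\sum_ly_l^j)_{1\le j\le j_0}$ has a nonzero Vandermonde Jacobian at any point with distinct coordinates. It is therefore open near such a point. So we can change one power sum slightly, in either direction, and keep the others fixed. After rescaling, we obtain two pairs of vectors:

- $y^{(0)},y^{(1)}$ have equal power sums up to order $j_0$, except that the third power sum of $y^{(0)}$ minus that of $y^{(1)}$ equals $-6$;
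- $\tilde y^{(0)},\tilde y^{(1)}$ have equal power sums up to order $j_0$, except that the second power sum of $\tilde y^{(0)}$ minus that of $\tilde y^{(1)}$ equals $6$.

Let $\zeta_l$ and $\xi_{a,l}$ be independent copies of $\zeta$ and $\xi_a$. For $i=0,1$, let $\varpi_i$ be the law of

$$
H=H^\circ+\ell^{1/3}\sum_{l=1}^{j_0}y_l^{(i)}\zeta_l+(\delta\ell)^{1/2}\sum_{l=1}^{j_0}\tilde y_l^{(i)}\xi_{a,l}. \tag{15}
$$

Since $\delta^{1/2}=o(a^s)$ and $b^s\le n^{-\sigma}$, both priors satisfy (7).

*Step 4: clusters.* The covariates have the same law under both mixtures, and we condition on them. Join two markets if their distance is less than $2b$, and call the connected components *clusters*. Each sign affects $H$ only on an open cube of side at most $2b$. Hence, under either mixture, the actions in different clusters are independent.

Fix an integer $\nu_0>1/\kappa'$. A connected set of $\nu_0+1$ points lies within distance $2b\nu_0$ of each of its members. So the probability that some cluster has more than $\nu_0$ points is at most

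$$
n^{\nu_0+1}(4b\nu_0)^{p\nu_0}=O(n^{1-\kappa'\nu_0})=o(1).
$$

Call a cluster *bad* if it contains a close pair or a close triple of distinct markets, and *good* otherwise. By (11), the expected number of bad clusters is at most $C\rho_n^{-2}$.

*Step 5: comparison within a cluster.* Let a cluster consist of $z_1,\dots,z_\nu$, with $\nu\le\nu_0$. Let $x_i$ collect the first $p_X$ coordinates of $z_i$, and write $\ell_i=\ell(x_i)$. Let $\mathcal M_0(t)$ and $\mathcal M_1(t)$ be the expectations of $\exp(\sum_it_iH(z_i))$ under $\varpi_0$ and $\varpi_1$. We consider complex $t$ with $\max_i|t_i|\le2$.

Each independent summand in (15) is bounded by $Cb^s$. Its cumulant generating function is therefore analytic and bounded on a polydisc of radius $cb^{-s}$. On our polydisc of radius $2$, its Taylor remainder after degree $j_0$ is $O(b^{s(j_0+1)})=O(1/n)$. Cumulants add over independent summands, and the $j$th cumulant is homogeneous of degree $j$. Step 3 thus gives

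$$
\begin{aligned}
\log\mathcal M_0(t)-\log\mathcal M_1(t)={}&3\delta\sum_{i,j}t_it_j(\ell_i\ell_j)^{1/2}\,\Gamma_a(z_i,z_j)\\
&-\delta\sum_{i,j,l}t_it_jt_l(\ell_i\ell_j\ell_l)^{1/3}\,\mathcal K(z_i,z_j,z_l)+O(1/n).
\end{aligned} \tag{16}
$$

In a good cluster only the diagonal terms remain, by (14). They add up to $\delta\sum_i\ell_i\pi(t_i)$, where

$$
\pi(t)=3t^2-2t^3 .
$$

Put $\widetilde{\mathcal M}_1(t)=\mathcal M_1(t)\exp(\delta\sum_i\ell_i\pi(t_i))$. Let $\epsilon=1/n$ for a good cluster and $\epsilon=\delta+1/n$ for a bad one. Then

$$
|\mathcal M_0(t)-\widetilde{\mathcal M}_1(t)|\le C\epsilon\qquad\text{whenever }\max_i|t_i|\le2. \tag{17}
$$

Let $F,F'\subset\{1,\dots,\nu\}$. Write $\mathbf 1_F$ for the indicator vector of $F$, and $\partial^{F'}=\prod_{i\in F'}\partial_{t_i}$. Because $G^\circ$ is exponential, the mean of $\prod_{i\in F}Y_i\prod_{i\in F'}D_i$ under the first mixture is

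$$
\prod_{i\in F}G^\circ(x_{i1})\cdot\partial^{F'}\mathcal M_0(\mathbf 1_F).
$$

Under the second mixture it is

$$
\prod_{i\in F}G^\circ(x_{i1})\exp(\delta\ell_i)\cdot\partial^{F'}\mathcal M_1(\mathbf 1_F)=\prod_{i\in F}G^\circ(x_{i1})\cdot\partial^{F'}\widetilde{\mathcal M}_1(\mathbf 1_F). \tag{18}
$$

The equality holds because each variable is differentiated at most once, and because

$$
\pi(0)=\pi'(0)=\pi'(1)=0,\qquad \pi(1)=1 .
$$

By (17) and Cauchy's inequalities, the two means differ by $O(\epsilon)$. By inclusion-exclusion, so do the two probabilities of each of the $4^\nu$ action profiles. These probabilities are bounded away from zero. The squared Hellinger distance for the cluster is therefore $O(\epsilon^2)$.

*Step 6: conclusion.* The squared Hellinger distance is subadditive over independent clusters, and there are at most $n$ clusters. Averaging over the covariates, the total variation distance between the mixtures is at most

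$$
o(1)+C\big(\delta^2\rho_n^{-2}+n^{-1}\big)^{1/2}=o(1).
$$

*[Q.E.D.]*

### B.2 Proof of Proposition 3.2

Take $\ell(x)=1+x_1^2$. The sum of the two worst-case errors of a test is at least one minus the total variation distance between any null mixture and any alternative mixture.

(i) Since $\operatorname{Err}_n$ is nonincreasing, we may assume $\kappa\le1$. Apply Proposition 3.1 with $\delta=n^{-\gamma-\kappa/2}$. By Lemma B.1 below, the first mixture is supported on $\mathcal P_0$. The second is supported on laws in $\mathcal P$ at distance at least $c\delta\ge n^{-\gamma-\kappa}$.

(ii) Let $\delta=\max\{\rho/c,1/n\}$, with $c$ as in Lemma B.1. The squared Hellinger distance between $P_{H^\circ,0}^{\otimes n}$ and $P_{H^\circ,\delta}^{\otimes n}$ is $O(n\delta^2)=o(1)$.

(iii) Let $a=b=n^{-2/(4s+p)}$ and $\delta=\max\{\rho/c,1/n\}=o(a^{2s})$. Use the priors (15) without the fields $\zeta_l$. They satisfy (7). Under the alternative, keep the conditional means of $P_{H,\delta}$, but set

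$$
\mathbb E\{YD|Z\}=m_\delta(X,H(Z))\,[H(Z)+2\delta\ell(X)].
$$

For small $\delta$ this defines a law whose conditional probabilities are bounded away from zero. Its distance from the null equals that of $P_{H,\delta}$.

Since $s<p/4$, the quantity $nb^p$ is a negative power of $n$, so the bound on cluster sizes in Step 4 applies. Call a cluster bad only if it contains a close pair. Equation (16) holds without its cubic term, so (17) holds with $\pi(t)=t^2$. The moments under the modified alternative equal the right-hand side of (18), because $\pi'(0)=0$ and $\pi'(1)=2$. The total variation distance is then at most $o(1)+C(\delta^2n^2a^p)^{1/2}$. This tends to zero, since $n^2a^{4s+p}=1$. *[Q.E.D.]*

**Lemma B.1.** *Let $r\ge\bar r$, $M\ge\bar M$ and $1/n\le\delta=o(1)$, and let $H$ satisfy (7). Then $P_{H,0}\in\mathcal P_0$ and $P_{H,\delta}\in\mathcal P$. If $\ell(x)=1+x_1^2$, then $\operatorname{dist}(P_{H,\delta})\ge c\delta$.*

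*Proof.* Assumptions 1 and 2 and the condition $G^\circ\in\mathcal G$ follow from (7) and $M\ge\bar M$. Assumption 3 follows from the intermediate value theorem in $z_p$.

Fix $(\beta,G)$ and let $N^\circ=\sup_{\varphi\in\Phi}|\mathbb E(\Delta\varphi)(X,H^\circ(Z))|$. The vector $(X,H^\circ(Z))$ has a constant density on $\mathcal R$. The operator $\mathcal D=\beta_H\partial_{x_1}-\partial_h$ annihilates $G(q(\beta,x,h))$, and

$$
\mathcal Dm_\delta=m_\delta\,(\beta_H-1+2\beta_H\delta x_1).
$$

Let $\psi$ be a fixed smooth probability density supported in the interior of $\mathcal R$. The function $\varphi=\mathcal D(\psi/m_\delta)$ belongs to $C\Phi$. Integration by parts gives

$$
\int\Delta\varphi=-\Big(\beta_H-1+2\beta_H\delta\int x_1\psi\Big).
$$

Using two such densities with different values of $\int x_1\psi$, we obtain

$$
N^\circ\ge c\,(|\beta_H-1|+|\beta_H|\delta)\ge c\delta .
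$$

Apply Lemma C.1 to the law of $(X,H^\circ(Z))$. It shows that, for $\varphi\in\Phi$, the Lipschitz constant of $\Delta\varphi$ is at most $C(N^\circ)^{1-2\eta}$. By (7) and $N^\circ\ge c/n$,

$$
N_{P_{H,\delta}}(\beta,G)\ge N^\circ-Cn^{-\sigma}(N^\circ)^{1-2\eta}\ge N^\circ\,(1-Cn^{2\eta-\sigma}).
$$

Since $\eta<\tau\le\sigma/3$, the right-hand side is at least $N^\circ/2$, uniformly in $(\beta,G)$. $\square$

### B.3 Proof of Proposition 4.1

By (8), $N_P(\widehat\beta,\widehat G)=O_P(\rho_n)$ uniformly on $\mathcal P_0$. Let $\Delta$ correspond to $(\widehat\beta,\widehat G)$, and let $G_0$ be the true link. Number the coordinates of $(x,h)$ from $1$ to $p_X+1$, and put $\mathcal D_j=\partial_{j+1}-\widehat\beta_j\partial_1$. On $\mathcal R$,

$$
\mathcal D_j\Delta=G_0'(q(\beta_0,x,h))\,(\beta_{0j}-\widehat\beta_j),\qquad\text{with } G_0'\ge1/M .
$$

(i) Lemma C.1 gives $|\widehat\beta-\beta_0|\le CN_P(\widehat\beta,\widehat G)^{1-2\eta}$, and $\eta\to0$ as $r\to\infty$.

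(ii) Let $f_*$ be the density in the statement. Let $\psi$ be a smooth probability density supported in the interior of its cube. Then $\varphi=(\mathcal D_j\psi)/f_*$ belongs to a fixed multiple of $\Phi$. Integration by parts gives $|\mathbb E\,\Delta\varphi|\ge|\widehat\beta_j-\beta_{0j}|/M$, where the expectation is over $Z$ only.

(iii) Apply Proposition 3.1 with $\ell(x)=1+x_1$ and $\delta=n^{-\gamma-\min\{\kappa,1\}/2}$. The law $P_{H,\delta}$ then satisfies (2) with parameter $\beta^\circ/(1+\delta)$ and link $G^\circ(w)\exp(\delta+\delta w)$. For large $n$ these belong to $B$ and $\mathcal G$. So both mixtures are supported on $\mathcal P_0$, their parameters differ by at least $\delta/2$, and their total variation distance tends to zero. An estimator with uniform error $o_P(\delta)$ would tell them apart, which is impossible. *[Q.E.D.]*

## C Auxiliary Lemma

**Lemma C.1.** *Let $r\geq\bar r$, and let $\Delta$ be any function on $[0,1]^{p_X+1}$ with $\|\Delta\|_r\le C$.*

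*(i) For every multi-index $j$ with $|j|<r$, we have $\sup_{\mathcal R}|\partial^j\Delta|\le C\|\Delta\|_{\mathcal R}^{1-|j|/r}$. At points within distance $t$ of $\mathcal R$, we have $|\Delta|\le C(\|\Delta\|_{\mathcal R}+t^r)$.*

*(ii) Let Assumptions 2(i) and 3 hold, and put $N=\sup_{\varphi\in\Phi}|\mathbb E(\Delta\varphi)(X,H(Z))|$. Then*

$$
\|\Delta\|_{\mathcal R}\le CN^{1-\eta},\qquad \sup_{\mathcal R}(|\Delta|+|\nabla\Delta|)\le CN^{1-2\eta}.
$$

*Proof.* (i) On a cube of side $t$ in $\mathcal R$, a Taylor polynomial of $\Delta$ of degree $r-1$ is bounded by $\|\Delta\|_{\mathcal R}+Ct^r$. All norms on the polynomials of this degree are equivalent, so

$$
|\partial^j\Delta|\le Ct^{-|j|}(\|\Delta\|_{\mathcal R}+t^r)\quad\text{on the cube}.
$$

Take $t=c\|\Delta\|_{\mathcal R}^{1/r}$, or let $t\to0$ if $\|\Delta\|_{\mathcal R}=0$. This proves the first claim. For the second, expand $\Delta$ around the nearest point of $\mathcal R$ and use $\|\Delta\|_{\mathcal R}^{1-i/r}t^i\le\|\Delta\|_{\mathcal R}+t^r$ for $0\le i\le r$.

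(ii) We may assume $\|\Delta\|_{\mathcal R}>0$. By the gradient bound in (i), there is a cube in $\mathcal R$, of side $t=c\|\Delta\|_{\mathcal R}^{1/r}$, on which $\Delta$ has constant sign and $|\Delta|\ge\|\Delta\|_{\mathcal R}/2$. Choose a nonnegative $\varphi\in\Phi$ that is supported in this cube and is at least $ct^k$ on the concentric cube of side $t/2$.

By Assumption 3, the center of the cube equals $(x,H(z))$ for some $z$. The map $z\mapsto(x,H(z))$ is Hölder with exponent $\min\{p\sigma,1\}=3p\tau$, and $f\ge1/M$. So the smaller cube has probability at least $ct^{1/(3\tau)}$. Therefore

$$
N\ge c\|\Delta\|_{\mathcal R}\,t^{k'}\geq c\|\Delta\|_{\mathcal R}^{1+k'/r},
$$

which is the first inequality. The second follows from (i), since $N$ is bounded and $1/r\le\eta$. $\square$
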